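\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Rz}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pz}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\wPsi}{\widehat\Psi_m^{(R)}}
\newcommand{\ePsi}{\Psi_m^{(R)}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wM}{\widehat{\mathcal{M}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pen}{pen}

\title{A short proof of the oracle inequality for nonparametric regression under common noise}
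\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the adaptive risk bound of Comte and Neubert for regression from repeated measurements with a common noise. Their proof combines a matrix Chernoff bound, an exponential inequality for degenerate $U$-statistics and Talagrand's inequality. Here the design is handled by grouping the individuals in disjoint pairs, and the noise by one variance computation used at dyadic dimensions. The only external result is the Golden--Thompson trace inequality. The argument requires just four moments of the errors, gives smaller constants and a smaller remainder, and allows a stability threshold of order $nJ/\log(nJ)$ for $n$ individuals and any number $J$ of repetitions.
\end{abstract}

\section{Introduction}

The subject of this note is the regression model
\begin{equation}\label{model}
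Y_{i,j}=b(X_{i,j})+u_{i,j},\qquad u_{i,j}=\sqrt{\rho}\,\varepsilon_{0,j}+\sqrt{1-\rho}\,\varepsilon_{i,j},
\end{equation}
in which $i=1,\dots,n$ labels individuals and $j=1,\dots,J$ labels repetitions. The design points $X_{i,j}$ are real and i.i.d. The errors $\varepsilon_{i,j}$, $0\le i\le n$, form an i.i.d.\ family independent of the design, with mean zero and variance $\sigma^2>0$. One knows $\rho\in(0,1)$ and wants to recover the function $b$.

All individuals are exposed to the same $\varepsilon_{0,j}$, so the noise covariance has eigenvalues of order $n$. This separates the model from the usual settings with dependent errors, for which see \citet{CDM}. \citet{CGC26} treated a projection estimator of fixed dimension when $J=1$. \citet{CN} allowed $J\ge1$ and chose the dimension by penalization, within a random collection of stable models of the kind used by \citet{CGC20}; stability conditions for least squares go back to \citet{CDL}. The main result of \citet{CN}, their Theorem~2, is an oracle inequality for this choice.

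To our knowledge theirs is the only proof so far, and it has two long parts. In the first, the empirical norm is expanded into several processes and compared from both sides with its expectation. This takes the matrix Chernoff bound of \citet{Tropp} and an exponential inequality for degenerate $U$-statistics, applied entry by entry. In the second, the errors are truncated and Talagrand's inequality is applied to each model of an enlarged collection.

We replace these parts by two observations.
\begin{itemize}
\item Only a lower bound on the empirical norm is needed, and only on one model. We may therefore keep just the contributions of the pairs of individuals $(1,2),(3,4),\dots$ They are independent and nonnegative, and they carry at least half of the expectation. No $U$-statistic appears.
\item Given the design, the squared norm of the projected noise is a quadratic form in the independent variables $\varepsilon_{i,j}$, whose matrix is an orthogonal projection. It increases with the dimension, so we need to control it only at the dimensions $1,2,4,\dots$ For so few terms, a variance bound is enough.
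\end{itemize}
We obtain their theorem in full, for the same estimator and under weaker hypotheses. In particular, their stability threshold, of order $n\sqrt J$ up to logarithms, can be raised to the order $nJ/\log(nJ)$.

The devices we use are classical. Disjoint pairs come from \citet[Section~5]{Hoeffding}; see \citet{MW} for their use with covariance matrices. The sufficiency of the lower tail for least squares is stressed by \citet{Oliveira}, and our bound on that tail follows the trace argument of \citet{AW}. Model selection under moment conditions, through quadratic forms of the errors, is due to \citet{Baraud}. \citet{Gendre} extended it to known linear images of independent errors, and \citet{Peng} studies model averaging under a fourth moment. The reduction to dyadic dimensions is a form of the standard peeling argument. What we add is the way these devices fit Model \eqref{model}.

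Section~\ref{sec:model} fixes the notation, the estimator and the assumptions. Section~\ref{sec:risks} states the two basic lemmas and deduces the risk bounds for a fixed dimension. The oracle inequality, Theorem~\ref{thm:adapt}, is established in Section~\ref{sec:adapt}; it does not depend on Theorem~\ref{thm:fixed}. The lemmas are proved in Section~\ref{sec:proofs}.

\section{Model and minimal contrast estimator}\label{sec:model}

\subsection{General notation}

Throughout, $n\ge3$, $J\ge1$ and $N:=nJ$, so that $\log N\ge1$. We write $x\vee y$ for the maximum, $x_+:=x\vee0$, and $\preccurlyeq$ for the semidefinite order. The vectors $\bX,\bY,\bu\in\Rz^N$ and $\varepsilon\in\Rz^{(n+1)J}$ list the variables of \eqref{model}, one repetition after another. A subscript $\bX$ denotes conditioning on the design. We have $\bu=\bM\varepsilon$ for a deterministic matrix $\bM$, and computing the covariance of $\bu$ gives
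\[
\bM\bM^\top=\bR:=\operatorname{diag}(R,\dots,R),\qquad R:=(1-\rho)\Id_n+\rho\mathbf 1_n\mathbf 1_n^\top .
\]
The matrix $R^{-1}$ acts as $c:=1/(1+(n-1)\rho)$ on the constant vectors and as $1/(1-\rho)$ on their orthogonal complement. With $d:=1/(1-\rho)-c>0$ and $\bar x$ the average of $x\in\Rz^n$, this reads
\begin{equation}\label{form}
x^\top R^{-1}x=c\sum_{i=1}^n x_i^2+d\sum_{i=1}^n(x_i-\bar x)^2\le\frac1{1-\rho}\sum_{i=1}^n x_i^2 .
\end{equation}
An equivalent identity is recorded in \citet[Section~3.2]{CN}.

We equip $\Rz^N$ with the scalar product $\langle x,y\rangle_N:=N^{-1}x^\top\bR^{-1}y$. Inside this product and its norm, a function $t$ stands for the vector $t(\bX)=(t(X_{i,j}))_{i,j}$. Thus $\|t\|_N$ is the empirical norm that \citet{CN} denote by $\|t\|_{n,J,R}$. By \eqref{form}, the theoretical norm of a deterministic function $t$ is
\begin{equation}\label{normR}
\|t\|_R^2:=\E\|t\|_N^2=c\,\E[t^2(X_{1,1})]+d\,\frac{n-1}n\Var(t(X_{1,1}))\le\frac{\E[t^2(X_{1,1})]}{1-\rho}.
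\end{equation}

\subsection{Minimal contrast estimator}

Let $(\varphi_k)_{k\ge1}$ be an orthonormal basis of $\mathbb L^2(A)$, $A\subset\Rz$, and put $S_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$. Let $L(m)\ge1$ be any upper bound for $\sup_x\sum_{k=1}^m\varphi_k^2(x)$. The Gram matrix of $\varphi_1,\dots,\varphi_m$ for $\langle\cdot,\cdot\rangle_N$ is denoted by $\wPsi$, and its expectation by $\ePsi$. We set
\[
K_m:=L(m)\|(\ePsi)^{-1}\|_{\rm op},\qquad \widehat K_m:=L(m)\|(\wPsi)^{-1}\|_{\rm op},
\]
with the value $+\infty$ for a singular matrix. When these numbers are finite, the Cauchy--Schwarz inequality gives
\begin{equation}\label{sup}
\sup_x t^2(x)\le K_m\|t\|_R^2,\qquad \sup_x t^2(x)\le\widehat K_m\|t\|_N^2\qquad(t\in S_m).
\end{equation}

If $\widehat K_m<\infty$, the estimator $\widehat b_m$ is the unique minimizer of $\|\bY-t\|_N^2$ over $t\in S_m$. Then $\widehat b_m(\bX)=P_m\bY$, where $P_m$ is the $\langle\cdot,\cdot\rangle_N$-orthogonal projection onto $\{t(\bX):t\in S_m\}$. The projection $P_m$ is defined for every $m\ge1$, even if $\wPsi$ is singular.

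\subsection{About the stability threshold}\label{sec:threshold}

A threshold $\tau>0$ determines a deterministic and a random collection of dimensions:
\[
\cM:=\{1\le m\le N:\ K_m\vee L(m)\le\tau\},\qquad
\wM:=\{1\le m\le N:\ \widehat K_m\vee L(m)\le4\tau\}.
\]
The following assumption is in force in the rest of the paper.

\begin{ass}\label{ass}
The quantities $\mu_4:=\E[\varepsilon_{1,1}^4]$ and $\Gamma:=\sigma^2+\E^{1/2}[b^4(X_{1,1})]$ are finite, and
\begin{equation}\label{tau}
\tau\le\frac{(1-\rho)N}{250\log N}.
\end{equation}
\end{ass}

The collections $\cM_{n,J}$ and $\wM_{n,J}$ of \citet{CN} are obtained for $L(m)=m^s$, $s>0$, and
\[
\tau=\tau_0:=\frac{2(1-\rho)c^\star\,n\sqrt J}{\log(n)\sqrt{1\vee\log J}}.
\]
They require $c^\star\le1/(8\mathfrak c_r)$ for an explicit constant $\mathfrak c_r>10^4$, so that $c^\star\le10^{-3}$. Since
$\log N\le\log n+2(\sqrt J-1)\le2\sqrt J\log n$,
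we get $\tau_0\le4(1-\rho)c^\star N/\log N$. Hence $\tau_0$ satisfies \eqref{tau}.

\section{Risk bounds in empirical and theoretical norms}\label{sec:risks}

\subsection{First bound in empirical norm}

The noise enters through the variables $Q_m:=N\|P_m\bu\|_N^2$. We need only their first two moments.

\begin{lem}\label{lem:noise}
For every $m\ge1$, we have $\E_\bX[Q_m]\le\sigma^2m$ and $\Var_\bX(Q_m)\le2\mu_4m$.
\end{lem}

Whenever $\widehat b_m$ is defined, Pythagoras' theorem gives
\begin{equation}\label{crude}
\|\widehat b_m-b\|_N^2=\inf_{t\in S_m}\|t-b\|_N^2+\frac{Q_m}N\le\|b\|_N^2+\|\bu\|_N^2 .
\end{equation}
The middle expression has expectation at most $\inf_{t\in S_m}\|t-b\|_R^2+\sigma^2m/N$, which is Proposition~1 of \citet{CN}. The right-hand side will serve on rare events, together with the identity $\E_\bX\|\bu\|_N^2=\sigma^2\Tr(\bR^{-1}\bR)/N=\sigma^2$.

\subsection{Risk bound in theoretical norm}

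The design enters through the one-sided event
\[
\Omega_m:=\big\{\|t\|_R^2\le4\|t\|_N^2\ \text{ for all }t\in S_m\big\},
\]
which depends on $\bX$ alone. The next lemma applies in particular to every $m\in\cM$.

\begin{lem}\label{lem:design}
Let $1\le m\le N$ satisfy $K_m\le\tau$ and $L(m)\le4\tau$. Then $m\in\wM$ on $\Omega_m$, and
\[
\Pz(\Omega_m^c)\le N^{-6},\qquad \E\big[(\|b\|_N^2+\sigma^2)\mathbf 1_{\Omega_m^c}\big]\le\Gamma N^{-2}.
\]
\end{lem}

As a by-product we can bound the risk of the truncated estimator $\widetilde b_m$, which equals $\widehat b_m$ if $m\in\wM$ and $0$ otherwise.

\begin{thm}\label{thm:fixed}
For $m$ as in Lemma~\ref{lem:design},
\[
\E\|\widetilde b_m-b\|_R^2\le5\inf_{t\in S_m}\|t-b\|_R^2+4\sigma^2\frac mN+\frac{2\Gamma+2\|b\|_R^2}N .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $t$ be the $\|\cdot\|_R$-orthogonal projection of $b$ onto $S_m$. On $\Omega_m$ we have $\widetilde b_m=\widehat b_m$ and
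\[
\|\widehat b_m-b\|_R^2=\|t-b\|_R^2+\|\widehat b_m-t\|_R^2\le\|t-b\|_R^2+4\|P_m(b-t)(\bX)+P_m\bu\|_N^2 .
\]
As $\E_\bX[\bu]=0$, the last squared norm has expectation at most $\|t-b\|_R^2+\sigma^2m/N$ by Lemma~\ref{lem:noise}. This accounts for the first two terms.

Whenever $m\in\wM$, inequalities \eqref{normR}, \eqref{sup} and \eqref{tau} give $\|\widehat b_m\|_R^2\le\frac{4\tau}{1-\rho}\|\widehat b_m\|_N^2\le N\|\bY\|_N^2$. So $\|\widetilde b_m-b\|_R^2\le2N\|\bY\|_N^2+2\|b\|_R^2$ in all cases. Since $\E_\bX\|\bY\|_N^2=\|b\|_N^2+\sigma^2$, Lemma~\ref{lem:design} bounds the contribution of $\Omega_m^c$ by the third term.
\end{proof}

\begin{rem}
Theorem~1 of \citet{CN} has leading constant $34$. It assumes
\begin{equation}\label{theirs}
(m\vee L(m))(\|\Psi_m^{-1}\|_{\rm op}\vee1)\le\frac{\tau_0}{2(1-\rho)},
\end{equation}
where $\Psi_m$ is the covariance matrix of $(\varphi_k(X_{1,1}))_{k\le m}$. By \eqref{normR} we have $\Psi_m\preccurlyeq2(1-\rho)\ePsi$, so \eqref{theirs} implies $K_m\le\tau_0$. Their bound therefore follows from ours as soon as $L(m)\le4\tau_0$, which \eqref{theirs} guarantees for $\rho\le7/8$.

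For $\rho$ close to $1$ this condition must be added. It is contained in the conclusion of their Proposition~2 but does not follow from \eqref{theirs}, and $\widetilde b_m$ is identically zero when it fails. For example, let $X_{1,1}$ be uniform on $[0,2]$, and take the Walsh basis of $A=[0,1]$ multiplied by the sign of $x-1/3$. Then $L(m)=m$ and $\|\Psi_m^{-1}\|_{\rm op}\le4$. With $b=\varphi_1$, $\rho=0.99$, $J=1$ and $m=\lceil5\tau_0\rceil$, condition \eqref{theirs} holds for large $n$. The bias vanishes and $m/N\to0$, yet the risk is $\|b\|_R^2\ge12.5$. This issue does not affect the adaptive result.
\end{rem}

\section{Adaptive result}\label{sec:adapt}

The selection rule of \citet{CN} is
\[
\widehat m\in\arg\min_{m\in\wM}\big\{-\|\widehat b_m\|_N^2+\pen(m)\big\},\qquad \pen(m):=\kappa\sigma^2\frac mN .
\]
If $\wM$ is empty, we agree that $\widehat b_{\widehat m}=0$.

\begin{thm}\label{thm:adapt}
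Under Assumption~\ref{ass}, for all $n\ge3$, $J\ge1$ and $\kappa\ge16$,
\[
\E\|\widehat b_{\widehat m}-b\|_N^2\le\inf_{m\in\cM}\Big\{3\inf_{t\in S_m}\|t-b\|_R^2+4\kappa\sigma^2\frac mN\Big\}+\Big(\frac{16\mu_4}{\sigma^2}+\Gamma\Big)\frac{\log N}N .
\]
\end{thm}

Theorem~2 of \citet{CN} is this inequality for $\tau=\tau_0$ and $\kappa\ge64$, with $8$ in place of both $3$ and $4$, and with remainder $C'\log^3(N)/N$. They assume $\E[b^4(X_{1,1})]<\infty$, exponential tails for the errors, a uniformly bounded basis with $L(m)=m^s$, $n\ge192/\rho$ and $J\le n(n-1)/\log^2n$, besides their restriction on $c^\star$. By Section~\ref{sec:threshold} these hypotheses imply ours, so their theorem is a special case.

The proof needs one consequence of Lemma~\ref{lem:noise}, which is uniform in the dimension.

\begin{lem}\label{lem:max}
The variable $W:=\max_{1\le k\le N}(Q_k-4\sigma^2k)_+$ satisfies $\E[W]\le2\mu_4\sigma^{-2}\log N$.
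\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
If $\cM$ is empty there is nothing to prove. Fix $m\in\cM$ and $t\in S_m$. On $\Omega_m$ we have $m\in\wM$ by Lemma~\ref{lem:design}, so we can compare penalized contrasts in the usual way \citep{BBM}. Since $\|\bY-\widehat b_k\|_N^2=\|\bY\|_N^2-\|\widehat b_k\|_N^2$ for $k\in\wM$,
\[
\|\bY-\widehat b_{\widehat m}\|_N^2+\pen(\widehat m)\le\|\bY-t\|_N^2+\pen(m).
\]
Substituting $\bY=b(\bX)+\bu$ gives
\begin{equation}\label{basic}
\|\widehat b_{\widehat m}-b\|_N^2\le\|t-b\|_N^2+2\langle\bu,\widehat b_{\widehat m}-t\rangle_N+\pen(m)-\pen(\widehat m).
\end{equation}
The function $\widehat b_{\widehat m}-t$ lies in $S_k$ for $k:=m\vee\widehat m$. Hence, using $2xy\le2x^2+y^2/2$ twice,
\begin{align*}
2\langle\bu,\widehat b_{\widehat m}-t\rangle_N
&\le2\|P_k\bu\|_N\big(\|\widehat b_{\widehat m}-b\|_N+\|t-b\|_N\big)\\
&\le\frac{4Q_k}N+\frac12\|\widehat b_{\widehat m}-b\|_N^2+\frac12\|t-b\|_N^2 .
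\end{align*}
As $\kappa\ge16$, we also have $4Q_k/N\le(16\sigma^2k+4W)/N\le\pen(m)+\pen(\widehat m)+4W/N$. Inserting both bounds in \eqref{basic}, we find
\[
\|\widehat b_{\widehat m}-b\|_N^2\le3\|t-b\|_N^2+4\pen(m)+\frac{8W}N\qquad\text{on }\Omega_m .
\]
On $\Omega_m^c$ the loss is at most $\|b\|_N^2+\|\bu\|_N^2$. This is \eqref{crude} if $\wM$ is nonempty, and is trivial otherwise. Since $\Omega_m$ depends only on $\bX$,
\[
\E\|\widehat b_{\widehat m}-b\|_N^2\le3\|t-b\|_R^2+4\pen(m)+\frac{8\,\E[W]}N+\E\big[(\|b\|_N^2+\sigma^2)\mathbf 1_{\Omega_m^c}\big].
\]
Lemmas~\ref{lem:max} and~\ref{lem:design} bound the last two terms. It remains to take the infimum over $t$ and $m$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
We have $P_m^2=P_m$ and $P_m^\top\bR^{-1}=\bR^{-1}P_m$. Therefore $Q_m=\varepsilon^\top B\varepsilon$ for the symmetric matrix $B:=\bM^\top\bR^{-1}P_m\bM$, which depends only on $\bX$. From $\bM\bM^\top=\bR$ we get
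\[
B^2=B,\qquad \Tr B=\Tr P_m\le m .
\]
Thus $\E_\bX[Q_m]=\sigma^2\Tr B\le\sigma^2m$. Index the coordinates of $\varepsilon$ by $\alpha,\beta$. The variables $\varepsilon_\alpha^2$ and $\varepsilon_\alpha\varepsilon_\beta$, $\alpha<\beta$, are pairwise uncorrelated, and $\sigma^4\le\mu_4$. Hence
\[
\Var_\bX(Q_m)=(\mu_4-\sigma^4)\sum_\alpha B_{\alpha\alpha}^2+2\sigma^4\sum_{\alpha\ne\beta}B_{\alpha\beta}^2\le2\mu_4\Tr(B^2)\le2\mu_4m.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:design}}

\begin{proof}
On $\Omega_m$ we have $\ePsi\preccurlyeq4\wPsi$, so $\widehat K_m\le4K_m\le4\tau$ and $m\in\wM$.

\medskip\noindent\emph{Pairing the individuals.}
Put $q:=\lfloor n/2\rfloor$ and $h(x,y):=c(x^2+y^2)+\frac d2(x-y)^2$. For every $z$ we have $\frac12(x-y)^2\le(x-z)^2+(y-z)^2$. Taking $z=0$, and then $z=\bar x$ in \eqref{form}, gives
\begin{equation}\label{pairs}
0\le h(x,y)\le\frac{x^2+y^2}{1-\rho},\qquad \sum_{i=1}^q h(x_{2i-1},x_{2i})\le x^\top R^{-1}x .
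\end{equation}
Since $2q\ge n-1\ge n/2$, formula \eqref{normR} shows that the pairs keep half of the expectation:
\begin{equation}\label{half}
q\,\E\big[h(t(X_{1,1}),t(X_{2,1}))\big]=2qc\,\E[t^2(X_{1,1})]+qd\Var(t(X_{1,1}))\ge\frac n2\|t\|_R^2 .
\end{equation}

Let $\eta:=(1-\rho)/(4\tau)$ and $p:=qJ$. As $K_m<\infty$, the space $S_m$ has a $\|\cdot\|_R$-orthonormal basis. Let $H_1,\dots,H_p$ be the symmetric matrices, in this basis, of the quadratic forms
\[
t\mapsto\eta\,h\big(t(X_{2i-1,j}),t(X_{2i,j})\big),\qquad 1\le i\le q,\quad 1\le j\le J .
\]
They are i.i.d., because the pairs are disjoint. By \eqref{sup} we have $\sup_xt^2(x)\le\tau\|t\|_R^2$, so the first part of \eqref{pairs} and \eqref{half} give
\begin{equation}\label{H}
0\preccurlyeq H_k\preccurlyeq\frac12\Id_m,\qquad \E[H_k]\succcurlyeq\frac{\eta N}{2p}\Id_m .
\end{equation}
Write $T_k:=H_1+\dots+H_k$ and $T_0:=0$. By the second part of \eqref{pairs}, the quadratic form of $T_p$ is at most $\eta N\|t\|_N^2$. On $\Omega_m^c$ the matrix $T_p$ thus has an eigenvalue below $\eta N/4$, and so $\Tr e^{-T_p}>e^{-\eta N/4}$.

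\medskip\noindent\emph{The probability of $\Omega_m^c$.}
We argue as in \citet{AW}. On $[0,1/2]$ we have $e^{-x}\le1-x+x^2/2\le1-3x/4$, so \eqref{H} yields
\[
\E[e^{-H_k}]\preccurlyeq\Id_m-\tfrac34\E[H_k]\preccurlyeq e^{-3\eta N/(8p)}\Id_m .
\]
By the Golden--Thompson inequality (see the Appendix) and independence,
\[
\E\Tr e^{-T_k}\le\Tr\big(\E[e^{-T_{k-1}}]\,\E[e^{-H_k}]\big)\le e^{-3\eta N/(8p)}\,\E\Tr e^{-T_{k-1}} .
\]
Hence $\E\Tr e^{-T_p}\le me^{-3\eta N/8}$. Condition \eqref{tau} gives $\eta N/8\ge7\log N$, so by Markov's inequality
\[
\Pz(\Omega_m^c)\le me^{-\eta N/8}\le N^{-6}.
\]

\noindent\emph{The expectation on $\Omega_m^c$.}
We have $1\le L(m)\le4\tau\le(1-\rho)N$, so \eqref{form} implies $\|b\|_N^2\le\sum_{i,j}b^2(X_{i,j})$. By the Cauchy--Schwarz inequality,
\[
\E\big[(\|b\|_N^2+\sigma^2)\mathbf 1_{\Omega_m^c}\big]\le N\,\E^{1/2}[b^4(X_{1,1})]\,N^{-3}+\sigma^2N^{-6}\le\Gamma N^{-2}.\qedhere
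\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}

\begin{proof}
Let $D$ be the set of powers of two $1,2,4,\dots$ that are smaller than $2N$. It has at most $2+\log_2N\le4\log N$ elements. For $1\le k\le N$, choose $\ell\in D$ with $k\le\ell<2k$. The models are nested, so $Q_k\le Q_\ell$ and $Q_k-4\sigma^2k\le Q_\ell-2\sigma^2\ell$. Consequently,
\[
W\le\sum_{\ell\in D}(Q_\ell-2\sigma^2\ell)_+ .
\]
For $a>0$ and real $x$ we have $(x-a)_+\le x^2/(4a)$. With Lemma~\ref{lem:noise}, this gives
\[
\E_\bX\big[(Q_\ell-2\sigma^2\ell)_+\big]\le\E_\bX\big[(Q_\ell-\E_\bX[Q_\ell]-\sigma^2\ell)_+\big]\le\frac{\Var_\bX(Q_\ell)}{4\sigma^2\ell}\le\frac{\mu_4}{2\sigma^2}.
\]
Summing over $\ell\in D$ and integrating over $\bX$ proves the lemma.
\end{proof}

\section*{Appendix: an auxiliary result}

The one result that we use without proof is due to \citet{Golden} and \citet{Thompson}.

\begin{lem}[Golden--Thompson inequality]
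If $F$ and $G$ are real symmetric matrices of the same size, then $\Tr e^{F+G}\le\Tr(e^Fe^G)$.
\end{lem}

\end{document}
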